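# On Optimal Smoothness for Non-Clairvoyant Makespan Scheduling: The Price of Consistency and the Power of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothness of an algorithm with predictions is its competitive ratio as a function of the prediction error. Zhao and Zomaya asked for the optimal smoothness of non-clairvoyant makespan scheduling on identical machines under multiplicative error $\eta$. They also asked whether one algorithm can be optimal in consistency, robustness, and smoothness together.

For deterministic algorithms, we answer the second question negatively. The best smoothness of a $1$-consistent algorithm is exactly $\min\{\eta^2,2\}$, for every $\eta$. Without the consistency requirement, the optimum is $\min\{\eta^2,1+\eta^2/3,2\}$ whenever $\eta^2\le 10/9$ or $\eta^2\ge 2$, and at least $21/23$ of this value in between. Thus predictions give no deterministic worst-case gain once $\eta\ge\sqrt3$. Randomization removes this threshold: the optimal randomized smoothness is $2-\Theta(\eta^{-4})$, and a list scheduling rule attains this rate without knowing $\eta$.

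## 1 Introduction

A non-clairvoyant scheduler learns the size of a job only when the job ends. For the makespan on identical machines, list scheduling is $2$-competitive (Graham, 1966). No smaller constant is possible, even with randomization (Shmoys et al., 1995). With exact sizes, the ratio is $1$. Job size predictions lie between these cases, and one would like to know how much a prediction of a given accuracy is worth.

Zhao and Zomaya (2026) study this question for predictions that are correct within a factor $\eta$. On identical machines, they obtain a nearly $1$-consistent algorithm with smoothness about $\min\{\eta^2,2\}$, and a lower bound of $2-O(\eta^{-2})$. They ask for the gap to be closed. They conclude by asking whether exactly optimal consistency, robustness, and smoothness can coexist. We study both questions for three classes of algorithms, always taking the worst case over the number of machines.

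**Deterministic algorithms with optimal consistency.** A scheduler that expects errors wants to start large jobs on every machine. A scheduler that must be optimal under exact predictions may have to reserve some machines for small jobs. We show that two reserved machines are enough to force the ratio $\min\{\eta^2,2\}$. The upper bound of Zhao and Zomaya is therefore exactly optimal in this class.

**Deterministic algorithms with optimal smoothness.** Chen and Tan (2025) give the best lower bounds stated for this model: $(1+\eta^2)/2$ for $\eta^2\le2$, and $2-\eta^{-2}$ beyond. They also bound the ratio of *Longest Predicted Processing Time* (LPPT) by $1+\eta^2/3$. We improve the lower bound for every $\eta>1$ and match the known upper bounds outside $10/9<\eta^2<2$.

**Randomized algorithms.** We know of no earlier bound below $2$ for $\eta\ge\sqrt3$. We prove one for every $\eta$ and determine its distance from $2$ up to a constant factor. This is our main technical result.

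**Technical contributions.** Table 1 summarizes the results. All lower bounds allow the algorithm to know $\eta$, to idle, to restart jobs, and to use unlimited computation. The randomized upper bound rests on a new theorem about list scheduling in random order when job sizes are bounded from below (Lemma 6.3).

| Class of algorithms | Optimal smoothness | Range |
|---|---|---|
| Deterministic, $1$-consistent | $\min\{\eta^2,2\}$ | all $\eta>1$ |
| Deterministic | $\min\{\eta^2,\,1+\eta^2/3,\,2\}$ | $\eta^2\le 10/9$ or $\eta^2\ge2$ |
| Randomized | $2-\Theta(\eta^{-4})$ | all $\eta>1$ |

Table 1: Results of this paper. The upper bounds in the first two rows were known.

## 2 Preliminaries

There are $m$ identical machines and $n$ jobs, all available at time zero. Job $J_j$ has an unknown size $p_j^*>0$ and a known prediction $p_j>0$. A *run* is an uninterrupted period in which one machine processes one job. A job completes when one of its runs reaches length $p_j^*$. The scheduler may cancel a run, and its work is then lost. The objective is the makespan. The error of an instance $I$ is

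$$\eta(I)=\max_j\max\{p_j/p_j^*,\;p_j^*/p_j\}.$$

We write $P(I)$ for the ratio of the largest size to the smallest, $Opt(I)$ for the optimal makespan, and $A(I)$ for the makespan of algorithm $A$. For a randomized algorithm, $A(I)$ is an expectation and the adversary is oblivious. We write $y_+=\max\{y,0\}$.

A *list schedule* never cancels a run and never leaves a machine idle while a job waits. It starts every job by time $Opt$, and its makespan is at most $(2-1/m)\,Opt$ (Graham, 1966).

### Related works

Purohit et al. (2018) introduced predictions into non-clairvoyant scheduling. Bampis et al. (2023) began the study of the present problem and proposed LPPT. Chen and Tan (2025) and Zhao and Zomaya (2026) improved their bounds. For completion time objectives, exact results include the deterministic consistency–robustness frontier (Benomar and Perchet, 2026) and the ratio of Smith's rule under multiplicative error (Ayalon and Cohen, 2026).

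Trade-offs involving smoothness are known for other online problems (Elenter et al., 2024; Benomar and Perchet, 2025). Section 4 uses the familiar method of constraining an algorithm on exact predictions and then changing sizes it has not yet seen, as in Wei and Zhang (2020).

Achugbue and Chin (1981) analyzed list scheduling for jobs of similar sizes. Their tight ratios tend to $5/3$ and $2$ when sizes differ by factors of at most $2$ and $3$, respectively. For algorithms that neither idle nor restart, this already gives our values at $\eta^2=2$ and $\eta^2=3$. Lemma 5.2 extends that phenomenon to other errors and to arbitrary deterministic algorithms.

Osborn and Torng (2008) showed that list scheduling in random order still has ratio $2$ when sizes are unrestricted. Our randomized analysis borrows the renewal view of bin covering (Csirik et al., 1991) and a rounding function of the kind used by Fekete and Schepers (2001) for bin packing.

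## 3 Consistency, robustness, and smoothness

We use the definitions of Zhao and Zomaya (2026). The *consistency* $c_A$ is the worst ratio $A(I)/Opt(I)$ over instances with $\eta(I)=1$. For $\eta>1$, the *smoothness* is

$$s_A(\eta)=\sup\left\{\frac{A(I)}{Opt(I)}\;:\;1<\eta(I)\le\eta,\ \ \eta(I)<\sqrt{P(I)}\right\}.$$

The *robustness* is the worst ratio over instances with $\eta(I)>1$ and $\eta(I)\ge\sqrt{P(I)}$. Every algorithm that we use produces list schedules, so it has the optimal robustness $2$.

Our upper bounds do not need the condition $\eta(I)<\sqrt{P(I)}$. In lower bounds it can be met by adding one tiny job, a device due to Zhao and Zomaya.

**Lemma 3.1.** *Suppose that every deterministic algorithm has competitive ratio at least $\rho$ on the instances with $1<\eta(I)\le\eta$. Then $s_A(\eta)\ge\rho$ for every deterministic $A$. The same holds for randomized algorithms.*

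We compare against two known upper bounds. Appendix A proves them for completeness, along with the lemma.

**Theorem 3.2.**

1. *(Zhao and Zomaya, 2026) There is a $1$-consistent deterministic algorithm with $s_A(\eta)\le\min\{\eta^2,2\}$ for all $\eta$.*
2. *(Chen and Tan, 2025) LPPT, which lists jobs by non-increasing prediction, has $s_A(\eta)\le\min\{1+\eta^2/3,2\}$ for all $\eta$.*

The first algorithm solves the predicted instance exactly. Zhao and Zomaya state a polynomial-time version that loses an arbitrarily small additive constant.

## 4 Deterministic algorithms with optimal consistency

This section determines how much smoothness optimal consistency costs. The bound degrades continuously, so it also applies to algorithms built on approximation schemes.

**Theorem 4.1.** *Let $k\ge3$ be odd. If $A$ is deterministic and $c_A<1+\frac1{2k}$, then*

$$s_A(\eta)\ge\min\{\eta^2,2\}-\frac4k\qquad\text{for every }\eta>1.$$

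Letting $k\to\infty$ and comparing with Theorem 3.2 gives the following.

**Corollary 4.2.** *The optimal smoothness of $1$-consistent deterministic algorithms is exactly $\min\{\eta^2,2\}$. No such algorithm has optimal deterministic smoothness at any $\eta$ with $3/2<\eta^2<3$.*

We outline the proof for $\eta^2=2$; the details are in Appendix B. The predictions describe $2m-4$ large jobs and two machines' worth of small jobs. A parity constraint forces a consistent algorithm to keep the two kinds on separate machines.

The large jobs then turn out to have size $1/2$, except for three running ones of size $1$. Shortly before time $1$, five machines have not completed any large job. Hence one large job is still waiting, and the adversary gives it size $1$ as well. The optimum spreads the small jobs thinly over all machines and finishes near time $1$.

## 5 Deterministic algorithms with optimal smoothness

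We now drop the consistency requirement. Let $s^*(\eta)$ be the infimum of $s_A(\eta)$ over deterministic algorithms, and put

$$U(\eta)=\min\{\eta^2,\;1+\eta^2/3,\;2\}.$$

**Theorem 5.1.** *If $\eta^2\le10/9$ or $\eta^2\ge2$, then $s^*(\eta)=U(\eta)$. For all other $\eta$, we have $\frac{21}{23}U(\eta)\le s^*(\eta)\le U(\eta)$.*

The lower bounds come from two adversaries, analyzed in Appendix C.

**Lemma 5.2.** *If $k\ge2$ is an integer and $\eta^2\le k+1$, then*

$$s^*(\eta)\ge\min\left\{\frac{1+k\eta^2}{k+1},\ 1+\frac{\eta^2}{k+1}\right\}.$$

**Lemma 5.3.** *If $\eta^2\le10/9$, then $s^*(\eta)\ge\eta^2$.*

For the intuition behind Lemma 5.2, take $k=2$ and $\eta^2=3$. All predictions are equal. Each machine receives two jobs of sizes $1+y$ and $2-y$, where $y$ varies slowly across the machines. A last job, of size $3$, then starts at time $3$. The optimum shifts each pairing by one machine. This releases jobs of size almost $1$, which fit three to a machine and leave a machine free for the last job.

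Lemma 5.3 uses an instance with two different optimal schedules, each with a single overloaded machine. The adversary waits to see which jobs remain unexplored. It then shrinks the overloaded machine of one of the two schedules.

## 6 Randomized algorithms

By Theorem 5.1, no deterministic algorithm improves on the ratio $2$ when $\eta\ge\sqrt3$. The following algorithm does so for every $\eta$.

**Algorithm SHUFFLE.** If $n\le m$, start all jobs at once. Otherwise:

1. Let $q$ be the $(m+1)$-st largest prediction.
2. Draw an integer $i\ge0$ with probability $2^{-i-1}$.
3. List the jobs with $p_j>2^{-i}q$ in uniformly random order, followed by the other jobs in any order.
4. Apply list scheduling.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that SHUFFLE has expected makespan at most $(2-c\,\eta^{-4})\,Opt(I)$ on every instance $I$ with $\eta(I)\le\eta$.*

**Theorem 6.2.** *If $\eta^2\ge2$, then every randomized algorithm $A$ satisfies*

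$$s_A(\eta)\ge2-\frac1{\lfloor\eta^2\rfloor(\lfloor\eta^2\rfloor-1)}.$$

The optimal randomized smoothness is therefore $2-\Theta(\eta^{-4})$. The upper bound reduces to a statement that does not involve predictions.

**Lemma 6.3.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $K\ge2$ be an integer, let $1/K\le b\le1$, and let $m\ge K^2/\varepsilon^3$. Put $\delta=\varepsilon^3b/K$. Consider jobs with sizes in $[1/K,1]$ that fit into $m$ bins of capacity one, and suppose that at least $m$ of them have size at least $b$. If they are list scheduled in uniformly random order, then with probability at least $1/24$, every job of size greater than $1-\delta$ starts by time $1-\delta$.*

*Proof of Theorem 6.1.* Scale so that $Opt=1$, and put $K=\lceil4\eta^2\rceil$. If $m<K^2/\varepsilon^3$, the bound $2-1/m$ suffices. So assume that $m\ge K^2/\varepsilon^3$ and $n>m$.

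Let $i\ge0$ be the smallest integer with $\tau:=2^{-i}q\le1/(2\eta)$, and suppose that SHUFFLE draws this $i$. Jobs outside the shuffled set have size at most $1/2$, so they finish by time $3/2$.

If $i=0$, at most $m$ jobs are shuffled, and they all start at time zero. This draw has probability $1/2$, so the expected makespan is at most $7/4$.

If $i\ge1$, then $\tau>1/(4\eta)$. The shuffled jobs have sizes at least $\tau/\eta\ge1/K$. At least $m$ of them have sizes at least $q/\eta\ge2^i/K$. Apply Lemma 6.3 to the shuffled jobs with $b=2^i/K$. With probability at least $1/24$, every job has either its size or its start time at most $1-\delta$, and the makespan is then at most $2-\delta$. The makespan never exceeds $2$, so its expectation is at most

$$2-2^{-i-1}\cdot\frac1{24}\cdot\frac{\varepsilon^32^i}{K^2}=2-\frac{\varepsilon^3}{48K^2}.\qquad\square$$

Lemma 6.3 and Theorem 6.2 are proved in Appendix D. The proof of the lemma has two parts. First, if a job usually starts after time $1-\delta$, then most machines finish almost together. Under a random order, this forces a typical machine to run $k$ jobs of size about $1/k$, for a single integer $k$.

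Second, we must control the atypical machines. They cannot be ignored, because $m$ is unbounded and one late job determines the makespan. A machine can fall behind by drawing several slightly oversized jobs. The optimum, however, makes room for such jobs using undersized jobs or spare capacity. We show that these same resources let the random schedule gain more than it loses.

*Remark 6.4.* Fix $\zeta\in(0,1)$. Run SHUFFLE with probability $\zeta$, and otherwise run the algorithm of Theorem 3.2(1). The mixture is $(1+\zeta)$-consistent and $2$-robust, and its smoothness is at most $\min\{\eta^2+\zeta,\ 2-c\zeta\eta^{-4}\}$. So nearly optimal consistency is compatible with the optimal randomized rate.

## 7 Discussion

The value of $s^*(\eta)$ remains open for $10/9<\eta^2<2$, and we do not claim that $U$ is tight there. The constant $c$ in Theorem 6.1 is small and has not been optimized. The theorem determines a rate and does not establish a practical gain at large errors.

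Theorem 4.1 concerns deterministic algorithms. We do not know whether an exactly $1$-consistent randomized algorithm can have smoothness $2-\Omega(\eta^{-4})$. Finally, most of our lower bounds let $m$ grow, so they do not determine the optimal curves for a fixed number of machines.

## 8 Conclusions

For deterministic makespan scheduling on identical machines, optimal consistency and optimal smoothness are incompatible. Predictions stop improving the worst-case ratio at error $\sqrt2$ for $1$-consistent algorithms, and at error $\sqrt3$ for unrestricted ones. With randomization they improve it at every error, by an amount of order $\eta^{-4}$.

## A Proofs for Section 3

*Proof of Lemma 3.1.* Fix $0<\zeta<\eta^{-3}$. Obtain $I^+$ from $I$ by adding an exactly predicted job of size $\zeta p_1$. If $1<\eta(I)\le\eta$, then

$$\eta(I^+)=\eta(I),\qquad P(I^+)\ge\frac1{\zeta\eta}>\eta^2,\qquad Opt(I^+)\le(1+\zeta\eta)\,Opt(I).$$

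Let $A'$ schedule $I$ by simulating $A$ on $I^+$, idling a machine whenever $A$ runs the added job on it. Then $A'(I)\le A(I^+)$. The hypothesis applied to $A'$ gives $s_A(\eta)\ge\rho/(1+\zeta\eta)$. Let $\zeta\to0$. $\square$

*Proof of Theorem 3.2.* (1) Follow an optimal assignment for the predicted sizes. Its makespan is at most $\eta$ times the predicted optimum, and hence at most $\eta^2Opt$. Let any machine that exhausts its own jobs take a waiting job. This delays no job and produces a list schedule.

(2) Scale so that $Opt=1$. Let the last job to finish be $J$, of size $x$. If $x\le\eta^2/3$, we are done. Otherwise, $J$ and its predecessors in the list all have size at least $x/\eta^2>1/3$. Say there are $m+r$ of these jobs. If $r\le0$, then $J$ starts at time zero.

If $r>0$, the optimum places two of these jobs on each of at least $r$ machines. So at least $2r$ of them have size at most $1-x/\eta^2$, and LPPT starts at least $r$ of those at time zero. Thus $J$ starts by time $1-x/\eta^2$ and ends by time $2-\eta^{-2}\le1+\eta^2/3$. $\square$

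## B Proofs for Section 4

*Proof of Theorem 4.1.* Since $s_A$ is non-decreasing, we may assume $\eta^2\le2$. Take $m=2k$ machines, $2m-4$ *large* jobs with prediction $\eta/2$, and $2k$ *small* jobs with prediction $\eta/k$.

**Exact predictions.** Suppose first that all predictions are exact. The optimum is $\eta$, so $A$ finishes before time $\eta+\eta/(2k)$. The total size completed on each machine is a multiple of $\eta/(2k)$, and is therefore at most $\eta$. These totals sum to $m\eta$, so each equals $\eta$.

As $k$ is odd, no machine completes exactly one large job. Thus $m-2$ *main* machines complete two large jobs each, and two *side* machines complete only small jobs. Each machine spends less than $\eta/(2k)<1/2$ time idle or on cancelled runs. Consequently:

- At time $1/2$, each main machine is in the middle of a run of a large job.
- Every run of a large job on a side machine is shorter than $\eta/(2k)$.

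**Changing the sizes.** Choose three main machines, and give size $\eta^2/2$ to the jobs they are running at time $1/2$. Give all other large jobs size $1/2$, and keep the small jobs exact. The execution of $A$ before time $1/2$ is unchanged.

Fix $0<\theta<\eta^2/2-\eta/(2k)$, and note that $\theta<1-\eta/(2k)$. We count the large jobs completed by time $\theta$.

- A chosen machine completes none. Its current job cannot end before time $\eta^2/2$, and a large job started at or after time $1/2$ cannot end before time $1$.
- A side machine completes none. A successful run of a large job there must start after time $1/2-\eta/(2k)$.
- Each of the other $m-5$ machines completes at most one.

At least $(2m-4)-(m-5)=m+1$ large jobs are unfinished at time $\theta$, so one of them is not running. Set its size to $\eta^2/2$. This leaves the execution up to $\theta$ unchanged, and the makespan of $A$ is at least $\theta+\eta^2/2$.

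**The optimum.** At most four large jobs have size $\eta^2/2\le1$, and the others have size $1/2$. The large jobs therefore fit on $m$ machines with loads at most $1$. Adding one small job per machine gives $Opt\le1+\eta/k$.

The instance has error $\eta$, and $P\ge k\eta/2>\eta^2$, so it counts towards $s_A(\eta)$. Letting $\theta$ tend to its upper limit gives

$$s_A(\eta)\ge\frac{\eta^2-\eta/(2k)}{1+\eta/k}\ge\eta^2-\frac{\eta/2+\eta^3}{k}\ge\eta^2-\frac4k.\qquad\square$$

## C Proofs for Section 5

Both constructions have error exactly $\eta$, so Lemma 3.1 applies.

*Proof of Lemma 5.2.* Put $d=\min\{\eta^2-1,\frac1{k-1}\}$. Take $k^2-1$ groups of $M$ machines each, so that $m=(k^2-1)M$. In each group, machine $h\in\{0,\dots,M-1\}$ is given $k$ numbers, called *slots*:

$$1+d\,\frac hM,\qquad 1+d\Big(1-\frac hM\Big),\qquad\underbrace{1+d,\ \dots,\ 1+d}_{k-2}.$$

They lie in $[1,\eta^2]$ and sum to $L=k+(k-1)d=\min\{1+(k-1)\eta^2,\ k+1\}$. There are $km+1$ jobs, all with prediction $\eta$.

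**The adversary.** Fix $0<\theta<L$. Each job has a tentative size, initially $1$. When a run on some machine reaches length $1$, and it is the $r$-th run on that machine to do so, replace the job's tentative size by the maximum of that size and the machine's $r$-th slot. A job completes when a run reaches its updated tentative size. Up to time $\theta<k+1$ we have $r\le k$, so this rule is well defined.

A machine that completed $k$ jobs by time $\theta$ would have spent at least $L$ time on them, which is impossible. Hence at least $m+1$ jobs are unfinished at time $\theta$, and one of them is not running. Give it size $\eta^2$, and make all other tentative sizes final. These sizes agree with the execution so far, and the makespan is at least $\theta+\eta^2$.

**The optimum.** Each slot is used at most once. So the other $km$ jobs can be matched to distinct slots that are at least as large, and it suffices to pack the slots.

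In each group and for each $h\le M-2$, put the first slot of machine $h+1$ in one bin with the last $k-1$ slots of machine $h$. This bin has load $L+d/M$. Afterwards, $k^2-1$ bins are still empty. There remain $2(k^2-1)$ *light* slots of size at most $1+1/M$, and $(k-2)(k^2-1)$ further slots of size $1+d\le k/(k-1)$.

Fill each of $(k-2)(k+1)$ bins with $k-1$ of the latter and one light slot. The remaining $k(k+1)$ light slots fill $k$ bins. This uses $k^2-2$ bins and leaves one for the job of size $\eta^2\le k+1$. Therefore $Opt\le(k+1)(1+1/M)$. Letting $\theta\to L$ and $M\to\infty$ gives the ratio $(L+\eta^2)/(k+1)$, as claimed. $\square$

*Proof of Lemma 5.3.* Take $m=27$. There are $2m+1$ jobs of nominal size $2$, three of nominal size $3$, and $m-2$ of nominal size $5$. A job of nominal size $v$ has prediction $v/\eta$. The jobs can be partitioned into $m$ bins in the following two ways:

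$$\{5,5\},\quad 3\times\{2,2,2,3\},\quad(m-4)\times\{2,2,5\};$$

$$\{2,2,2,2,2\},\quad\{3,3,3\},\quad(m-2)\times\{2,2,5\}.$$

In each partition, the first bin has load $10$ and all others have load $9$.

Run $A$ with the nominal sizes until time $8$. The sizes are integers with total $9m+1$, so no schedule ends before time $10$. Hence, at time $8$, some job $J$ is either waiting or in a run that cannot end before time $10$. All sizes are at least $2$. So if $J$ keeps its nominal size, it ends no earlier than time $10$, whatever $A$ does next.

Call a job of nominal size $v$ *explored* if it has had a run of length at least $0.9v$ by time $8$. The nominal sizes of the jobs explored on one machine sum to at most $8/0.9<9$, and hence to at most $8$. The unexplored jobs thus have total nominal size at least $m+1=28$.

After discarding $J$ and the jobs of size $3$, at least $14$ remains. The remaining unexplored jobs therefore include five of size $2$ or two of size $5$. Divide the sizes of these five, or these two, by $\eta^2$. Since $\eta^{-2}\ge0.9$, the execution up to time $8$ is unchanged, and the makespan is at least $10$. One of the two partitions gives $Opt\le\max\{9,10/\eta^2\}=10/\eta^2$. $\square$

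*Proof of Theorem 5.1.* Theorem 3.2 gives $s^*\le U$. Lemma 5.3 gives equality for $\eta^2\le10/9$. Lemma 5.2 with $k=2$ gives equality for $2\le\eta^2\le3$, and monotonicity extends it to $\eta^2\ge3$.

In the remaining range, use Lemma 5.2 with $k=3$ for $\eta^2\le8/5$ and with $k=2$ above that. For $\eta^2$ in $(1,3/2]$, $[3/2,8/5]$, and $[8/5,2]$, the quotient $s^*/U$ is at least

$$\frac{1+3\eta^2}{4\eta^2},\qquad\frac{1+\eta^2/4}{1+\eta^2/3},\qquad\frac{1+2\eta^2}{3+\eta^2},$$

respectively. Each expression is at least $21/23$ on its interval. $\square$

## D Proofs for Section 6

### Proof of Lemma 6.3

Throughout, $\varepsilon$ is sufficiently small, and $O(\cdot)$ hides absolute constants that do not depend on $\varepsilon$. Besides Wald's identity and the Paley–Zygmund inequality, we use one external result.

**Maximal inequality** (Montgomery-Smith, 1993). *There is an absolute constant $\kappa$ such that, for all independent and identically distributed real random variables $Y_1,\dots,Y_k$ and all $t>0$,*

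$$\Pr\Big(\max_{r\le k}|Y_1+\dots+Y_r|>\kappa t\Big)\le\kappa\Pr\big(|Y_1+\dots+Y_k|>t\big).$$

Put $T=1-\delta$. Let $\mathcal B$ be the event that some job of size greater than $T$ starts after time $T$. **Assume for a contradiction that $\Pr(\mathcal B)>23/24$.** Then the total size exceeds $mT$, and $m<n\le Km$. Write $(n)_r=n(n-1)\cdots(n-r+1)$. Since $m\ge K^2/\varepsilon^3$,

$$m\delta\ge Kb,\qquad\text{and}\qquad(n)_r\ge n^r/2\quad\text{for }r\le2K+2.\tag{1}$$

**Covers.** A *cover* is a sequence of jobs whose total size exceeds $T$, while every proper prefix has total size at most $T$. It has at most $K$ terms. Its *overshoot* is its total size minus $T$.

Consider the following process. Repeatedly choose a machine of load at most $T$, by any deterministic rule that depends on the past, and give it a uniformly random unused job. Choosing a least loaded machine reproduces the list schedule up to time $T$. So $\mathcal B$ is the event that every machine receives a cover and a job of size greater than $T$ is left over.

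Fix $m$ disjoint covers with $r$ jobs in total. Under any rule, exactly one sequence of draws produces them, so they occur with probability $1/(n)_r$. Hence $\Pr(\mathcal B)$ and the joint law of the covers on $\mathcal B$ do not depend on the rule. This law is also symmetric in the machines.

We will use the following rule. Let $s\le K+1$, $m'\le m$, and $m's\le n$. Pick $m'$ disjoint, uniformly random ordered *blocks* of $s$ jobs each. For $i=1,\dots,m'$, machine $i$ reads block $i$ until it has a cover or the block ends. Unread jobs are returned, and the process continues by any rule. Every job read is uniform among those not yet read, so this is a valid implementation of the process.

**Lemma D.1.** *Let $h$ map blocks to $[0,1]$, and let $H$ be its sum over the $m'$ blocks. If $\mathbb EH\ge1$, then $\Pr(\mathcal B\text{ and }H\ge\mathbb EH/2)\ge1/24$.*

*Proof.* For two different blocks, the expected product of their values is at most $(\sum_\sigma h(\sigma))^2/(n)_{2s}$, where $\sigma$ ranges over all possible blocks. By (1), this is at most $2(\mathbb Eh)^2$. Hence $\mathbb EH^2\le\mathbb EH+2(\mathbb EH)^2\le3(\mathbb EH)^2$. Paley–Zygmund gives $\Pr(H\ge\mathbb EH/2)\ge1/12$. Finally, $\mathcal B$ fails with probability less than $1/24$. $\square$

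**Independent draws.** Let $X,X_1,X_2,\dots$ be independent uniformly random jobs. In arithmetic expressions, a job stands for its size. Put

$$S_r=X_1+\dots+X_r,\qquad N=\min\{r:S_r>T\},\qquad V=S_N-T,\qquad\phi(y)=\min\{y,b\}.$$

Wald's identity gives $\mathbb EN\cdot\mathbb EX=\mathbb ES_N\le2$. As $\mathbb EX>mT/n$, it follows that

$$\mathbb EN\le3n/m.\tag{2}$$

**Lemma D.2** (Small overshoot). *$\mathbb E\phi(V)\le51\delta$.*

*Proof.* Take $s=K$ and $m'=\lfloor m/K\rfloor$. Every block begins with a cover. Let $h=\phi(v)/b$, where $v$ is the overshoot of that cover.

On $\mathcal B$, the overshoots of all $m$ machines sum to at most $m\delta$. By symmetry, $\mathbb E[H\mathbf 1_{\mathcal B}]\le m'\delta/b$. Lemma D.1 gives $\mathbb EH\le\max\{1,48m'\delta/b\}$, and $m'\delta/b\ge1/2$ by (1). So $\mathbb E\phi(v)\le48\delta$ for a cover drawn without replacement.

A cover without repeated jobs is no more likely under independent draws than under draws without replacement. The probability that $X_1,\dots,X_N$ contains a repeated job is at most

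$$\sum_{r\le K}\Pr(N\ge r)\,\frac{r-1}n\le\frac{K\,\mathbb EN}n\le\frac{3K}m.$$

Such sequences contribute at most $3Kb/m\le3\delta$ to $\mathbb E\phi(V)$. $\square$

**Lemma D.3** (A typical cover has nearly equal jobs). *There is an integer $1\le k\le\min\{K,3/b\}$ such that, with probability $1-O(\varepsilon)$, we have $N=k$ and $|S_r-r/k|\le\kappa\delta/\varepsilon$ for all $r\le k$.*

*Proof.* Put $\Delta=\delta/\varepsilon<1/K$ and $W=(T,T+\Delta]$. By Lemma D.2, $\Pr(V>\Delta)\le51\varepsilon$. For a job size $x$, define

$$u(x)=\sum_{r\ge0}\Pr(S_r+x\in W).$$

All job sizes exceed $\Delta$, so the events in this sum are disjoint and $u(x)\le1$. Also, $\mathbb Eu(X)=\Pr(V\le\Delta)\ge1-51\varepsilon$. Thus $u(X)\ge1/2$ with probability greater than $1/2$. Choose a size $a$ with this property that is no larger than a median of $X$. Then

$$u(a)\ge1/2,\qquad\Pr(X\ge a)\ge1/2.$$

If $S_r+x\in W$ and $X_{r+1}>x$, then $N=r+1$ and $V\ge X_{r+1}-x$. Summing over $r$ gives

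$$u(x)\,\mathbb E\phi\big((X-x)_+\big)\le51\delta\qquad\text{for every job size }x.\tag{3}$$

Taking $x=a$ gives $\mathbb E\phi((X-a)_+)\le102\delta$. For $x<a$, inequality (3) gives $u(x)\phi(a-x)\le102\delta$. Together, these yield

$$\mathbb E\big[u(X)\,\phi(|X-a|)\big]\le204\delta.\tag{4}$$

Next, we claim that $a>b/2$. Indeed, $\Pr(X\ge b)\ge m/n\ge1/K$. So $a\le b/2$ would give $\mathbb E\phi((X-a)_+)\ge b/(2K)>102\delta$.

It follows that $\mathbb EX>b/4$ and $\mathbb EN\le8/b$. Hence the event $\mathcal H=\{V\le\Delta,\ N\le1/(\varepsilon b)\}$ has probability $1-O(\varepsilon)$. Note that $S_r\in W$ implies $N=r$. By exchangeability and (4),

$$\mathbb E\Big[\mathbf 1_{\mathcal H}\sum_{i\le N}\phi(|X_i-a|)\Big]=\sum_{r\le1/(\varepsilon b)}r\,\mathbb E\big[\mathbf 1_{\{S_r\in W\}}\,\phi(|X_r-a|)\big]\le\frac{204\delta}{\varepsilon b}=\frac{204\varepsilon^2}K.$$

So, with probability $1-O(\varepsilon)$, the event $\mathcal H$ holds and the inner sum is at most $\varepsilon/K<b$. In that case no term is truncated by $\phi$, and

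$$|Na-1|\le\sum_{i\le N}|X_i-a|+|S_N-1|\le\frac{2\varepsilon}K<\frac a2.$$

Thus $N$ equals the integer $k$ nearest to $1/a$. In particular, $1\le k\le\min\{K,3/b\}$, and $|S_k-1|\le\Delta$ with probability $1-O(\varepsilon)$. Now apply the maximal inequality to $Y_i=X_i-1/k$. $\square$

By (2) and Lemma D.3,

$$n\ge km/4.\tag{5}$$

**Weights.** Put $\gamma=\varepsilon/K$. Then $k\gamma\le\varepsilon$ and $k\delta/\varepsilon\le3\varepsilon\gamma$. For a job of size $x$, write

$$(1+\gamma)kx=w+f,\qquad w\in\mathbb Z,\quad0\le f<1.$$

We call $w$ the *weight* of the job and $f$ its *fraction*. Since $(1+\gamma)k\delta\le\gamma/4$,

$$\text{every sequence of total size greater than }T\text{ has }\sum(w+f)>k+\big(k-\tfrac14\big)\gamma.\tag{6}$$

Fix a packing of the jobs into $m$ unit bins. Each bin has $\sum(w+f)\le k+k\gamma<k+1$, so its weight is at most $k$. By (6), a job of size greater than $T$ has weight exactly $k$. Write the total weight of all jobs as $km-\Lambda$, where $\Lambda\ge0$.

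Call a sequence *regular* if it is a cover of $k$ jobs of weight one and, for every $r\le k$, its first $r$ fractions sum to at most $(r+\frac14)\gamma$.

On the event in Lemma D.3, the first $r$ values of $w+f$ sum to within $6\kappa\varepsilon\gamma\le\gamma/4$ of $r(1+\gamma)$. Each single value is then within $\gamma/2$ of $1+\gamma$. So $(X_1,\dots,X_k)$ is regular with probability $1-\beta$, where $\beta=O(\varepsilon)$. Considering successive groups of $k$ draws, we obtain

$$\Pr(N>rk)\le\beta^r,\qquad\mathbb EN\le2k.\tag{7}$$

The *deficit* of a cover is $(k-\text{its weight})_+$. Let $Z$ be the deficit of $(X_1,\dots,X_N)$. Let $G$ be the probability that the first $\min\{N,k+1\}$ draws have total weight greater than $k$.

**Lemma D.4** (Losses are small compared with gains). *$\mathbb EZ=O(\varepsilon)\,(\Lambda/m+G)$.*

*Proof.* We first assign to each job three nonnegative numbers $g_1,g_2,g_3$ such that

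$$f\le\gamma\mathbf 1_{\{w=1\}}+g_1+g_2+g_3.\tag{8}$$

In a bin of weight $k-\lambda$ with $\lambda\ge1$, put $g_1=f$ and $g_2=g_3=0$. The fractions in this bin sum to at most $\lambda+k\gamma\le2\lambda$. In all other bins put $g_1=0$. The total of $g_1$ over all jobs is then at most $2\Lambda$.

In a bin of weight $k$, we have $\sum f\le k\gamma=\gamma\sum w$. This bin has no job of weight zero, since such a job has $f\ge k/K>k\gamma$. Rearranging, with all sums taken within the bin, gives

$$\sum_{w=1}(f-\gamma)_++\sum_{w\ge2}f\ \le\ \gamma\sum_{w\ge2}w+\sum_{w=1}(\gamma-f)_+.$$

Split each term on the left as $g_2+g_3$, in such a way that within the bin

$$\sum g_2\le\gamma\sum_{w\ge2}w,\qquad\sum g_3\le\sum_{w=1}(\gamma-f)_+.\tag{9}$$

This establishes (8).

Suppose that $Z\ge1$. By (6), the fractions of the cover sum to more than $Z$. The cover has fewer than $k$ jobs of weight one, and $k\gamma\le1/4$. Since $Z/2\le Z-1/2$, inequality (8) gives

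$$\frac Z2\le\mathbf 1_{\{Z\ge1\}}\left[\sum_{i\le N}g_1(X_i)+\sum_{i\le N}g_2(X_i)+\Big(\sum_{i\le N}g_3(X_i)-\frac14\Big)_+\right].\tag{10}$$

We bound the expected contribution of each of the three terms.

**The first term.** Let $\mathcal F_i$ be the event that $i\le N$ and that, after $X_i$ is deleted from the infinite sequence, the first $k$ remaining draws are not regular. This event is independent of $X_i$.

If $i\le N$ and $Z\ge1$, then $\mathcal F_i$ holds. Otherwise, the cover would consist of $X_i$ and a prefix of a regular sequence with at most $k-1$ terms. Its weight would be at most $k-1$, and its fractions would sum to less than $1+(k-\frac34)\gamma$. This contradicts (6).

We have $\Pr(\mathcal F_i)\le\beta$ for all $i$. By (7), $\Pr(\mathcal F_i)\le\beta^r$ for $i>rk$. So $\sum_i\Pr(\mathcal F_i)\le3k\beta$. By (5), the first term contributes at most

$$3k\beta\cdot\frac{2\Lambda}n=O(\varepsilon)\,\frac\Lambda m.$$

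**The second term.** For $2\le i\le k$, consider the event that $X_1,\dots,X_{i-1}$ have weight one, $S_{i-1}\le T$, and $w(X_i)\ge k+2-i$. These events are disjoint, and each is counted in $G$. Therefore

$$G\ge(1-\beta)\sum_{l=2}^k\Pr\big(w(X)\ge l\big)\ge\frac12\,\mathbb E\big(w(X)-1\big)_+.$$

By (9), $\mathbb Eg_2(X)\le2\gamma\,\mathbb E(w(X)-1)_+\le4\gamma G$. By Wald's identity and (7), the second term contributes at most $8k\gamma G\le8\varepsilon G$.

**The third term.** Only jobs of positive weight have $g_3>0$, and a cover with $Z\ge1$ contains fewer than $k$ such jobs. The first $k$ draws of positive weight are distributed as $(X_1,\dots,X_k)$ conditioned on all weights being positive. That condition has probability at least $1/2$. So the third term contributes at most

$$2\,\mathbb E\Big(\sum_{i\le k}g_3(X_i)-\frac14\Big)_+.\tag{11}$$

In each bin where $\sum g_3>0$, *mark* one job of weight one that has the smallest fraction among such jobs. Give it the value $D=\sum g_3$, summed over its bin. Unmarked jobs have $D=0$. At most $m$ jobs are marked. By (9), every marked job satisfies

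$$f\le\gamma-D/k,\qquad D\le k\gamma\le\varepsilon.\tag{12}$$

If $\psi$ is convex on $[0,\infty)$, then $\psi-\psi(0)$ is superadditive. Applying this within each bin gives $\mathbb E\psi(g_3(X))\le\mathbb E\psi(D(X))$. We may therefore replace $g_3$ by $D$ in (11), one independent draw at a time.

Let $\mathcal E$ be the event that $\sum_{i\le k}D(X_i)>1/4$. The first partial sum above $1/4$ exceeds $1/4$ by at most $\varepsilon$. The later terms have conditional expected sum at most $k\varepsilon m/n\le4\varepsilon$. Thus (11) is at most $10\varepsilon\Pr(\mathcal E)$. It remains to show that

$$G\ge\Pr(\mathcal E)/4.\tag{13}$$

Condition on the positions and identities of the marked jobs among $X_1,\dots,X_k$, and suppose that $\mathcal E$ holds. By (12), there are $r>1/(4\varepsilon)\ge16$ marked draws. The other $k-r$ draws are independent and uniform over the unmarked jobs. We claim that, with probability at least $1/2$, they all have weight one and their fractions sum to at most $(k-r+17)\gamma$.

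To see this, generate them as the first $k-r$ unmarked terms of a fresh independent sequence. By (5), the first $k$ terms of that sequence contain at most four marked jobs in expectation. So, with probability at least $3/4-\beta\ge1/2$, these $k$ terms are regular and include at most $16$ marked jobs. The required unmarked terms then lie among the first $k-r+16\le k$ terms. Fractions are nonnegative, so regularity gives the claim.

When the claim's conclusion holds, all of $X_1,\dots,X_k$ have weight one. By (12), their fractions sum to at most

$$(k-r+17)\gamma+r\gamma-\frac1{4k}\le(k-1)\gamma,$$

where we used $k\gamma\le\varepsilon\le1/72$. By (6), $S_k\le T$, so the cover also includes $X_{k+1}$. This draw has positive weight with probability at least $1/2$. That proves (13), and the third term contributes at most $40\varepsilon G$. $\square$

*Completing the proof of Lemma 6.3.* Take $s=k+1$ and $m'=\lfloor m/8\rfloor$. By (5), $m's\le n$. Let $h$ indicate that the jobs read from a block have total weight greater than $k$. Among $s$ independent draws, a job is repeated with probability at most $s(s-1)/(2n)$. Hence

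$$\mathbb EH\ge m'G-\frac{m's(s-1)}{2n}\ge m'G-\frac k2.$$

With probability at least $1/24$, both $\mathcal B$ and $H\ge(\mathbb EH-1)/2$ hold. This follows from Lemma D.1 if $\mathbb EH\ge1$, and is immediate otherwise.

On $\mathcal B$, let $Z_i$ be the deficit of the cover on machine $i$. A job of weight $k$ is left over, so the covers have total weight at most $km-\Lambda-k$. At least $H$ of them have weight greater than $k$. Therefore $\sum_iZ_i\ge\Lambda+k+H$ on $\mathcal B$. Using $m'\ge m/16$, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_iZ_i\Big]\ge\frac1{24}\Big(\Lambda+\frac{mG}{32}+\frac k4\Big).$$

For an upper bound, fix a machine $i$ and a cover with $r$ terms, and use a rule that lets machine $i$ draw first. The probability that $\mathcal B$ holds and that machine $i$ receives this cover is at most $1/(n)_r\le2n^{-r}$. By Lemma D.4,

$$\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_iZ_i\Big]\le2m\,\mathbb EZ=O(\varepsilon)\,(\Lambda+mG).$$

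For sufficiently small $\varepsilon$, the two bounds contradict each other. $\square$

### Proof of Theorem 6.2

Put $k=\lfloor\eta^2\rfloor-1\ge1$, and fix a small $\alpha>0$. Take

$$n=\Big\lceil km\Big(1+\frac\alpha{2k+2}\Big)\Big\rceil\ge km+\frac{\alpha m}4$$

jobs, all with prediction $1/\sqrt{k+1}$. Independently, each job is:

- *short*, of size $1/(k+1)$, with probability $\alpha$;
- *long*, of size $1$, with probability $\alpha^2$;
- of size $1/k$ otherwise.

The error is at most $\sqrt{k+1}\le\eta$, and it exceeds $1$ whenever a long job is present.

**The optimum.** The expected total size is

$$\frac nk\Big(1-\frac\alpha{k+1}+(k-1)\alpha^2\Big).$$

For small $\alpha$ and large $m$, this is at most $\big(1-\frac{\alpha}{4k+4}\big)m$. Packing each of the three types separately into unit bins leaves at most two bins partly filled. By the law of large numbers, $Opt\le1$ with probability $1-o(1)$ as $m\to\infty$.

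**The algorithm.** Fix a deterministic algorithm and a positive time

$$\theta<\frac{k-1}k+\frac1{k+1}=1-\frac1{k(k+1)}.$$

Call a run *revealing* if, by time $\theta$, it has completed its job or reached length $1/k$. Such a run takes at least $1/k$ time unless it completes a short job. So each machine has at most $k$ revealing runs, and at most $k-1$ unless it completes two short jobs.

Whenever a run reaches length $1/(k+1)$, it ends in a completion at that moment with conditional probability at most $\alpha$. On each machine, at most $k$ runs reach that length by time $\theta$. Hence a machine completes two short jobs by then with probability at most $k^2\alpha^2$. By Markov's inequality, with probability at least $1-8k^2\alpha$, at most $\alpha m/8$ machines do so.

In that case, the number of jobs that have had no revealing run and are not running at time $\theta$ is at least

$$n-(k-1)m-\frac{\alpha m}8-m\ge\frac{\alpha m}8.$$

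The history gives only a lower bound, smaller than $1/k$, on the size of each such job. Conditional on the history, these jobs are independent, and each is long with probability at least $\alpha^2$. So one of them is long with probability $1-o(1)$, and the makespan is then at least $1+\theta$.

Thus, with probability at least $1-8k^2\alpha-o(1)$, the instance contains a long job, $Opt\le1$, and the makespan is at least $1+\theta$. Now average over the random choices of a randomized algorithm $A$. Some instance with $Opt\le1$ and $1<\eta(I)\le\eta$ satisfies

$$A(I)\ge(1+\theta)\big(1-8k^2\alpha-o(1)\big).$$

Let $m\to\infty$, then $\alpha\to0$, and finally $\theta\to1-\frac1{k(k+1)}$. Lemma 3.1 completes the proof. $\square$
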